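# Extrapolation of Bias-Free Two-Layer ReLU Networks: The Price Is Linear in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Ma proved that additive models extrapolate between Gaussian distributions with equal marginals and different correlations, and asked whether more general model classes do so as well. We determine how far their guarantee extends to bias-free two-layer ReLU networks with $m$ neurons and unrestricted weights. A constant ratio of target error to source error is impossible, but a ratio linear in $m$ always holds. If two independent blocks of at least $m\ge2$ features acquire correlation $\gamma$, the worst-case ratio is $\Theta(1+m\gamma^2/\sqrt{1-\gamma})$. We find the optimal dependence on width and conditioning for general Gaussian shifts. For networks polynomially wider than the input, we show that the ratio follows a staircase, up to logarithmic factors. A second hidden layer or an analytic activation makes the ratio exponential in the width.

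## 1 Introduction

A model is seldom used on exactly the population it was fitted to. A predictor of electricity demand that is moved to a new region, for example, may meet familiar temperatures and familiar prices in unfamiliar combinations.

Dong and Ma (2022) showed that some nonlinear models tolerate such shifts. Suppose the source $P$ and the target $Q$ are Gaussian, and that the two feature blocks $x_1,x_2$ have standard normal marginals under both. Then any two models $f,g$ of the form $f_1(x_1)+f_2(x_2)$ satisfy
$$\|f-g\|_Q^2\le \frac{2}{\lambda_{\min}(\Sigma_P)}\|f-g\|_P^2 .$$
Their first open question asks for more general model classes. In their simulations, ordinary two-layer networks extrapolate worse than additive ones. We therefore study the following question:

> *How much can a change of correlations amplify the error of a two-layer network of width $m$?*

The impossibility result of Dong and Ma does not settle this. It requires target mass away from the support of $P$, and it uses biases to switch neurons off on that support. Unrestricted biases are fatal for Gaussians too (Proposition 4.1), so we consider bias-free networks, a standard model in the theory of learning with Gaussian inputs. For these, the best earlier bound we know applies the density ratio on the span of the weights and is exponential in $m$.

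We prove a lower bound that is linear in $m$, and an upper bound that matches it. The upper bound assumes nothing about the size, separation or conditioning of the weights, and it does not depend on the input dimension.

Concretely, let the blocks be independent under $P$ and have cross-covariance $\gamma I$ under $Q$, with $0<\gamma<1$. If each block has dimension at least $m\ge2$, the worst-case error ratios are as follows.

| Model class | Error ratio |
|---|---|
| Additive models (Dong and Ma) | at most $2$ |
| Bias-free two-layer ReLU networks | $\Theta\big(1+m\gamma^2/\sqrt{1-\gamma}\big)$ |
| Two-layer sigmoid, tanh or GELU networks | at least $(1+\gamma)^{m-1}$ |
| Bias-free three-layer ReLU networks | $e^{\Theta_\gamma(m)}$ |
| One ReLU neuron with a free bias | $\infty$ |

In particular, the constant ratio of additive models carries over to width $m$ only for shifts of size $O(1/\sqrt m)$.

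Our lower bound comes from random networks whose mean nearly vanishes where $P$ concentrates. For the upper bounds, we write the source error in terms of Frobenius norms of moment matrices of the weights, and we control the target error by nuclear norms. The matrices have rank $O(m)$, so passing between the two squared norms costs a factor $O(m)$. This rank argument is the mechanism behind Vybíral's (2020) variant of the Schur product theorem.

## 2 Problem Setup

Let $P=\mathcal N(0,\Sigma_P)$ and $Q=\mathcal N(0,\Sigma_Q)$ be nondegenerate Gaussians on $\mathbb R^d$, and write $\|h\|_P^2=\mathbb E_P[h(x)^2]$. We use the restricted error ratio of Dong and Ma,
$$\tau(P,Q,\mathcal F)=\sup_{f,g\in\mathcal F}\frac{\|f-g\|_Q^2}{\|f-g\|_P^2},$$
with $0/0=0$. Our main object is $\tau_m=\tau(P,Q,\mathcal F_m)$, where
$$\mathcal F_m=\Big\{\sum_{j=1}^m a_j\,\mathrm{ReLU}(w_j^\top x):\ a_j\in\mathbb R,\ w_j\in\mathbb R^d\Big\}.$$

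**The relative spectrum.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_P^{-1}\Sigma_Q$, and put
$$L=\lambda_1,\qquad \kappa=\lambda_1/\lambda_d .$$
Our network classes are invariant under invertible linear maps of the input. In all proofs we may therefore take $\Sigma_P=I$ and $\Sigma_Q=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. A single neuron shows that $\tau_m\ge L$. By homogeneity, multiplying $\Sigma_Q$ by $c>0$ multiplies $\tau_m$ by $c$.

**The basic correlation shift.** For even $d$ and $|\gamma|<1$, let
$$G_\gamma=\mathcal N\left(0,\begin{pmatrix}I_{d/2}&\gamma I_{d/2}\\ \gamma I_{d/2}&I_{d/2}\end{pmatrix}\right).$$
Any two of these distributions satisfy the hypotheses of Dong and Ma. The pair $(G_0,G_\gamma)$ has relative eigenvalues $1\pm\gamma$, each with multiplicity $d/2$.

**Additional notations.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\odot$ denotes entrywise products and powers. For vectors and moment tensors, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Subscripts indicate further dependence.

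## 3 Main Results

Section 3.1 gives the lower bound. Section 3.2 determines the worst-case ratio. Section 3.3 treats small shifts and networks that are wider than their input.

### 3.1 A Lower Bound for Every Gaussian Shift

The following theorem says that width is costly whenever the shift stretches many directions more than many others.

**Theorem 3.1.** *Let $1\le r\le d/2$. Let $\lambda_+$ and $\lambda_-$ be the averages of the $r$ largest and the $r$ smallest relative eigenvalues, and put*
$$\bar\lambda=\frac{\lambda_++\lambda_-}2,\qquad \gamma=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.$$
*For all integers $m,k\ge1$,*
$$\tau_m\ge\frac{\bar\lambda}{5}\Big(\frac\gamma8\Big)^{2k}\min\Big\{m,\Big(\frac rk\Big)^k\Big\}.$$

For $(G_0,G_\gamma)$ with $\gamma>0$ fixed, this gives $\tau_m=\Omega(m)$ whenever $m$ is bounded by a fixed polynomial in $d$. Additive models have ratio at most $2$ on the same pair.

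**Proof sketch of Theorem 3.1.** Let $t(x)\in[-1,1]$ be the normalized difference between the squared norms of $x$ in the two groups of directions. This statistic is close to $0$ under $P$ and has weighted mean $\gamma$ under $Q$. We construct a random neuron whose mean vanishes to order exactly $k$ at $t=0$. An average of $m$ copies has source error at most $(k/r)^k+\pi/m$ in expectation, while its expected target error stays bounded below. The full proof is in Appendix A.1.

### 3.2 The Worst-Case Ratio

No construction can improve on linear growth.

**Theorem 3.2.** *For all $P,Q$ and $m$,*
$$\tau_m\le 15\,mL\sqrt\kappa .$$

A second construction and a refinement for small shifts give the optimal order in all three parameters.

**Theorem 3.3.** *For all $P,Q$ and $m\ge2$,*
$$\tau_m\lesssim L\Big(1+m\big(1-\kappa^{-1}\big)^2\sqrt\kappa\Big).$$
*The reverse inequality holds whenever $\lambda_1$ and $\lambda_d$ both have multiplicity at least $m$.*

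For $(G_0,G_\gamma)$, this is the formula in the introduction.

To compare with Dong and Ma in general, write $\alpha=\lambda_{\min}(\Sigma_P)$ and $\beta=\lambda_{\min}(\Sigma_Q)$. Their hypotheses imply $\Sigma_P,\Sigma_Q\preceq2I$, so $L\le2/\alpha$ and $\lambda_d\ge\beta/2$. Hence
$$\tau_m\le 60\,m\,\alpha^{-3/2}\beta^{-1/2}.$$
For $\alpha,\beta\le1/2$ and $2\le m\le d/2$, the pair $(G_{\alpha-1},G_{1-\beta})$ attains this order. Their additive bound $2/\alpha$ must thus change in three ways: it gains a factor $m$, a higher power of $1/\alpha$, and a dependence on the conditioning of the target.

**Proof sketch of Theorem 3.2.** Normalize so that $\Sigma_Q=A\preceq I=\Sigma_P$, and take unit weights $w_j$. The degree-$p$ part of the target kernel is a multiple of $(w_i^\top Aw_j)^p(s_is_j)^{1-p}$, where $s_j^2=w_j^\top Aw_j$. Vybíral's inequality bounds the rank-one factor $(s_is_j)^{1-p}$, in the semidefinite order, by $O(m)$ times $(1-w_i^\top(I-A)w_j)^{1-p}$. After summing over $p$, the powers of $A$ and $I-A$ recombine into the source kernel at a loss of $O(\sqrt\kappa)$. The full proofs of the two theorems are in Appendices A.2 and A.4.

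### 3.3 Small Shifts and Wide Networks

The factor $\gamma^{2k}$ in Theorem 3.1 is also optimal.

**Theorem 3.4.** *Suppose $|\lambda_i-1|\le\gamma\le1/2$ for all $i$, and let $q=\log(3m)$. For every integer $k\ge1$,*
$$\tau_m\le C^k\Big[\big(1+\gamma^2q(d+q)\big)^{k-1}+\gamma^{2k}m\Big].$$

**Corollary 3.5.** *Let $(P,Q)=(G_0,G_\gamma)$ with $0<\gamma\le1/2$. If $d^{k-1}\le m\le d^k$ for an integer $k\ge1$, then*
$$1+(\gamma^2d)^{k-1}+\gamma^{2k}m\ \lesssim_k\ \tau_m\ \lesssim_k\ 1+(\gamma^2d\log d)^{k-1}+\gamma^{2k}m .$$

When $\gamma^2d\ge1$, the ratio is therefore a staircase, up to logarithms. It is flat from width $d^{k-1}$ to width $d^{k-1}/\gamma^2$, and then grows linearly until width $d^k$.

**Proof sketch of Theorem 3.4.** We view the target error as a function $\phi(z)$ of the size of the shift, normalized by $\phi(0)=1$, and continue it to complex $z$. The rank argument gives $|\phi|\lesssim m$ on a disc of constant radius. Theorem 3.2 and Jensen's inequality give $|\phi|\lesssim1$ on a disc of radius of order $(q(d+q))^{-1/2}$. The small disc controls the first Taylor coefficients, and the large disc controls the rest. Positivity removes the odd coefficients. The full proof is in Appendix A.3.

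**Remarks.** All results of this section hold for centered elliptical distributions with nondegenerate covariance. Indeed, if $x=R\,\Sigma^{1/2}u$ with $u$ uniform on the sphere and $R\ge0$ independent of $u$, homogeneity gives $\mathbb Eh(x)^2=\mathbb ER^2\cdot\mathbb Eh(\Sigma^{1/2}u)^2$. In particular, they cover mutually singular distributions on the surfaces of two ellipsoids.

## 4 Lower Bounds for Other Architectures

The linear guarantee fails if we add free biases, make the activation analytic, or add a layer. Below we assume $L>1$. This holds for all distinct $P,Q$ with matching marginals, because a nonzero symmetric matrix with zero diagonal has a positive eigenvalue.

**Proposition 4.1.** *Suppose $L>1$.*

1. *The class $\{a\,\mathrm{ReLU}(w^\top x+b)\}$ has infinite ratio.*
2. *Let $\sigma$ be a nonpolynomial real-analytic function on $\mathbb R$ with at most polynomial growth. The class $\{\sum_{j\le m}a_j\sigma(w_j^\top x)\}$ has ratio at least $L^{m-1}$.*
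3. *Let $m$ be even and $\kappa>1$, and let $\lambda_1,\lambda_d$ both have multiplicity at least $m/2$. The class $\{\mathrm{ReLU}(f):f\in\mathcal F_m\}$ has ratio between $L\kappa^{-1/2}\xi e^{\xi}$ and $L\kappa^m$, where*
$$\xi=\frac{(\kappa^{1/4}-1)^2}{8\pi(1+\sqrt\kappa)}\,m .$$

For part 2, finite differences of $\sigma$ produce a monomial of degree at least $m-1$. For part 3, the extra neuron is active only on an event of exponentially small source probability. The proof is in Appendix A.5.

## 5 Related Works

The closest work is Dong and Ma (2022), from which we take the error ratio and the shift model. Guo and Zhang (2019) determine the extreme eigenvalues that govern additive models under Gaussian designs. Lei, Hu and Lee (2021) treat linear models, and Simchowitz, Gupta and Zhang (2023) treat bilinear ones. Kalavasis, Zadik and Zampetakis (2024) prove transfer inequalities without bounded density ratios for low-degree polynomials. For neural networks, Mousavi Kalan et al. (2020) give minimax lower bounds for transfer learning, and Chandrasekaran et al. (2025) give algorithms that may reject a target distribution after testing it. These works do not determine the error ratio of networks with unrestricted weights.

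We borrow several tools. Lemma C.1(a) is due to Vybíral (2020); see also Khare (2019) for the rank formulation. The moment-tensor expansion of the Gaussian loss appears in Ge, Lee and Ma (2018). Averaging random neurons is Maurey's method, as used by Barron (1993). Diakonikolas et al. (2020) use alternating coefficients to cancel low-order terms of ReLU networks. Producing monomials by finite differences of an activation is classical (Leshno et al., 1993).

## 6 Conclusions

For bias-free two-layer ReLU networks, the guarantee of Dong and Ma survives at a cost linear in the width, and this cost is unavoidable. Our bounds concern population errors of worst-case pairs of networks. We leave two questions open:

1. Can the logarithm in Corollary 3.5 be removed?
2. Does gradient descent reach networks with nearly worst-case ratio, or does it avoid them?

## Appendix A: Missing Proofs

The upper bounds use the notation of Appendix B and the lemma of Appendix C.

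### A.1 Proof of Theorem 3.1

Let $x_+,x_-\in\mathbb R^r$ be the first and last $r$ coordinates of $x$, and put
$$R^2=\frac{\|x_+\|^2+\|x_-\|^2}{2r},\qquad t=\frac{\|x_+\|^2-\|x_-\|^2}{\|x_+\|^2+\|x_-\|^2}.$$

**A random neuron.** Draw $\vartheta$ uniformly from $[0,\pi]$. Given $\vartheta$, draw independent vectors $w_\pm\sim\mathcal N\big(0,\frac{1\pm\cos\vartheta}{2r}I_r\big)$. Define
$$g(x)=\sqrt{2\pi}\,\cos(k\vartheta)\,\mathrm{ReLU}(w_+^\top x_++w_-^\top x_-).$$
Given $x$ and $\vartheta$, the argument of the ReLU is centered Gaussian with variance $R^2(1+t\cos\vartheta)$. So for fixed $x$,
$$\mathbb Eg(x)^2\le\pi R^2,\qquad \mathbb Eg(x)=R\,\psi(t),\qquad \psi(t)=\mathbb E\big[\cos(k\vartheta)\sqrt{1+t\cos\vartheta}\big].$$

Expanding the square root gives $\psi(t)=\sum_j\binom{1/2}{j}p_jt^j$, where $p_j=\mathbb E[\cos(k\vartheta)\cos^j\vartheta]$. This $p_j$ is the probability that a simple random walk is at $k$ after $j$ steps. It vanishes unless $j\ge k$ and $j\equiv k\pmod 2$, and $p_k=2^{-k}$. All nonzero terms of the series therefore have the same sign. Since $|\binom{1/2}{k}|\ge4^{-k}$ and $\sum_{j\ge1}|\binom{1/2}{j}|=1$,
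$$(|t|/8)^k\le|\psi(t)|\le|t|^k .$$

**The two errors.** Under $P$, the variables $R$ and $t$ are independent, $\mathbb ER^2=1$, and $(1+t)/2\sim\mathrm{Beta}(r/2,r/2)$. Thus
$$\mathbb E_P[R^2t^{2k}]=\prod_{i=0}^{k-1}\frac{2i+1}{r+2i+1}\le\Big(\frac kr\Big)^k .$$
Under $Q$, we have $\mathbb ER^2=\bar\lambda$ and $\mathbb E[R^2t]=\bar\lambda\gamma$. Jensen's inequality for the probability measure $R^2\,dQ/\bar\lambda$ gives $\mathbb E_Q[R^2t^{2k}]\ge\bar\lambda\gamma^{2k}$.

Let $f\in\mathcal F_m$ be the average of $m$ independent copies of $g$. The bias–variance decomposition yields
$$\mathbb E\|f\|_P^2\le\Big(\frac kr\Big)^k+\frac\pi m,\qquad \mathbb E\|f\|_Q^2\ge\bar\lambda\Big(\frac\gamma8\Big)^{2k}.$$
Every realization satisfies $\|f\|_Q^2\le\tau_m\|f\|_P^2$, because $0\in\mathcal F_m$. Taking expectations and using $1+\pi<5$ proves the theorem. ∎

### A.2 Proof of Theorem 3.2

Rescale so that $L=1$. Let $A=\Sigma_Q$, $B=I-A$ and $\theta=1-1/\kappa$, so that $0\preceq B\preceq\theta I$. By Appendix B, it suffices to prove
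$$\mathcal E(A)\le15\,m\sqrt\kappa\;\mathcal E(I).\tag{1}$$

Define the positive semidefinite matrices $S_{ij}=w_i^\top Aw_j$ and $T_{ij}=w_i^\top Bw_j$. Let $s_j=\sqrt{S_{jj}}=\sqrt{1-T_{jj}}$. By (4) and (6),
$$\mathcal E(A)=\Big(\sum_ja_js_j\Big)^2+\sum_{p\ge2}c_p\sum_{i,j}a_ia_jS_{ij}^p(s_is_j)^{1-p}=:E_0+E_1 .$$

**The mean term.** Expand $s_j$ by (3) and apply Lemma C.1(b):
$$\Big|\sum_ja_js_j\Big|\le|M_0|+\sqrt n\sum_{l\ge1}\frac{b_{l-1}}{2l}\,\theta^l\|M_{2l}\| .$$
We have $(b_{l-1}/2l)^2/c_{2l}\le b_{l-1}$. Cauchy–Schwarz and (6) therefore give
$$E_0\le\Big(1+n\sum_{l\ge1}b_{l-1}\theta^{2l}\Big)\mathcal E(I)=\Big(1+\frac{n\theta^2}{\sqrt{1-\theta^2}}\Big)\mathcal E(I)\le(1+n\sqrt\kappa)\,\mathcal E(I).$$

**The higher degrees.** Fix $p\ge2$. The matrix with entries $(1-T_{ij})^{(1-p)/2}$ is a convergent series of entrywise powers of $T$ with nonnegative coefficients. It is positive semidefinite by the Schur product theorem, and its diagonal entries are $s_j^{1-p}$. Lemma C.1(a) gives
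$$\big[(s_is_j)^{1-p}\big]_{ij}\preceq n\big[(1-T_{ij})^{1-p}\big]_{ij}=n\sum_{N\ge p}\binom{N-2}{p-2}T^{\odot(N-p)} .$$
Entrywise multiplication by $S^{\odot p}$ preserves this inequality. Moreover, (5) gives
$$c_p\binom{N-2}{p-2}=\frac{p(p-1)c_p}{N(N-1)}\binom Np\le\frac{\sqrt3}{N(N-1)}\binom Np\frac1{\sqrt{p+1}} .$$
All the numbers $a^\top(S^{\odot p}\odot T^{\odot(N-p)})a$ are nonnegative. We may thus reorder the sums and add the terms $p=0,1$:
$$E_1\le\sqrt3\,n\sum_{N\ge2}\frac1{N(N-1)}\sum_{p=0}^N\binom Np\frac{a^\top(S^{\odot p}\odot T^{\odot(N-p)})a}{\sqrt{p+1}} .$$

The inner sum equals $\langle M_N,\Phi_NM_N\rangle$, where
$$\Phi_N=\sum_{J\subseteq\{1,\dots,N\}}\frac1{\sqrt{|J|+1}}\bigotimes_{u=1}^N\begin{cases}A,&u\in J,\\ B,&u\notin J.\end{cases}$$
Since $A$ is diagonal and $B=I-A$, the matrix $\Phi_N$ is diagonal. Each diagonal entry has the form $\mathbb E(Z+1)^{-1/2}$, where $Z$ is a sum of $N$ independent Bernoulli variables whose means are eigenvalues of $A$. Such a $Z$ stochastically dominates $Z'\sim\mathrm{Bin}(N,1/\kappa)$, and
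$$\mathbb E\frac1{Z'+1}=\frac{\kappa(1-\theta^{N+1})}{N+1}\le\frac\kappa N .$$
Hence $\|\Phi_N\|\le\sqrt{\kappa/N}$. Using $M_N=0$ for odd $N$, and the lower bound in (5) for even $N$, we obtain
$$E_1\le n\sqrt{6\kappa}\sum_{N\ge2}c_N\|M_N\|^2\le n\sqrt{6\kappa}\;\mathcal E(I).$$

Finally, $n\le4m$ and $1+4(1+\sqrt6)<15$. This proves (1). ∎

### A.3 Proofs of Theorem 3.4 and Corollary 3.5

If $\gamma>1/10$, Theorem 3.2 gives $\tau_m\le39m\le39\cdot100^k\gamma^{2k}m$. So assume $\gamma\le1/10$.

Write $\Sigma_Q=I+\gamma D$, with $D$ real diagonal and $\|D\|\le1$. Fix a nonzero even part $e$ as in Appendix B. Put $A_z=I+zD$ and $\phi(z)=\mathcal E(A_z)/\mathcal E(I)$. It suffices to bound $\phi(\gamma)$.

Let $\nu$ be the probability measure $e^2\,dP/\|e\|_P^2$, and let $W=I-A_z^{-1}$ have diagonal entries $W_u$. For real $z\in(-1,1)$, a change of measure gives
$$\phi(z)=\mathbb E_\nu\Lambda_z,\qquad\Lambda_z(x)=\prod_{u=1}^d(1-W_u)^{1/2}e^{W_ux_u^2/2}.$$
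For complex $|z|<1$, we have $\mathrm{Re}(1-W_u)>0$. With principal square roots, this formula therefore extends $\phi$ holomorphically to the unit disc.

**Lemma A.1.** *If $|z|\le1/5$, then $|\phi(z)|\le Cm$.*

*Proof.* Let $\Pi$ swap the two factors of $\mathbb C^d\otimes\mathbb C^d$. For $0\le t\le1$, put
$$H=\tfrac12A_z\otimes A_z,\qquad V_t=I-H(I-t^2\Pi).$$
Let $S_{ij}=w_i^\top A_zw_j$. In the notation of Lemma C.1(c),
$$2\langle H\Pi\rangle_{ij}=S_{ij}^2,\qquad 2\big(1-\langle V_t\rangle_{ij}\big)=S_{ii}S_{jj}-t^2S_{ij}^2 .$$

The matrices $H$ and $\Pi$ are normal and commute, so they are simultaneously unitarily diagonalizable. Each eigenvalue $\eta$ of $2H$ satisfies $|\eta-1|\le\frac25+\frac1{25}<\frac12$. In particular $\|H\Pi\|\le1$. The eigenvalues of $V_t$ have the form $1-s\eta$, with $s=(1\pm t^2)/2\in[(1-t)/2,1]$. Since $|1-s\eta|\le1-s+s|1-\eta|\le1-s/2$, we get
$$\|V_t\|\le1-\frac{1-t}4 .$$

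For real $z$, insert the integral in (4) into (6), and expand the square roots by (3):
$$\frac{\mathcal E(I)\,\phi(z)}{\sqrt2}=\sum_{i,j}a_ia_j\Big(1-\sum_{l\ge1}\frac{b_{l-1}}{2l}\langle V_0\rangle_{ij}^l+\sum_{l\ge0}b_l\int_0^1(1-t)\langle H\Pi\rangle_{ij}\langle V_t\rangle_{ij}^l\,dt\Big).\tag{2}$$
We have $\|V_0\|\le3/4$ and
$$b_l\int_0^1(1-t)\|V_t\|^l\,dt\le b_l\int_0^1ue^{-lu/4}\,du\lesssim(l+1)^{-5/2}.$$
So (2) is a uniformly convergent series of polynomials on $|z|\le1/5$. By the identity theorem, (2) holds on this whole disc.

Applying Lemma C.1(c) to each term gives
$$\mathcal E(I)\,|\phi(z)|\lesssim n\sum_{l\ge0}\Big((3/4)^l\|M_{2l}\|^2+(l+1)^{-5/2}\|M_{2l+2}\|^2\Big).$$
By (5), $c_{2l}\gtrsim(l+1)^{-5/2}$. The right side is therefore $O(n\,\mathcal E(I))$. ∎

**Lemma A.2.** *If $|z|\le\delta:=\big(5\sqrt{q(d+q)}\big)^{-1}$, then $|\phi(z)|\le \exp(4)$.*

*Proof.* Note that $q>1$ and $\|W\|\le\frac54\delta$, so $q\|W\|\le\frac14$. Let $Q'=\mathcal N(0,(I-q\,\mathrm{Re}\,W)^{-1})$. Then
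$$|\Lambda_z|^q=\Gamma\,\frac{dQ'}{dP},\qquad\Gamma=\prod_{u=1}^d|1-W_u|^{q/2}(1-q\,\mathrm{Re}\,W_u)^{-1/2}.$$
We use $|\log(1-y)+y|\le|y|^2$ for $|y|\le1/2$. The linear terms in $\log\Gamma$ cancel, which leaves $\log\Gamma\le dq^2\|W\|^2\le q$.

The covariance of $Q'$ has its spectrum in $[4/5,4/3]$. After rescaling, (1) gives $\|e\|_{Q'}^2/\|e\|_P^2\le27m\le \exp(3q)$. By Jensen's inequality,
$$|\phi(z)|^q\le\mathbb E_\nu|\Lambda_z|^q=\Gamma\,\frac{\|e\|_{Q'}^2}{\|e\|_P^2}\le \exp(4q).\qquad∎$$

*Proof of Theorem 3.4.* Write $\phi(z)=\sum_j\phi_jz^j$. By Cauchy's estimates and the two lemmas,
$$|\phi_j|\lesssim\min\{\delta^{-j},\,5^jm\}.$$
Since $\phi(-\gamma)\ge0$,
$$\phi(\gamma)\le2\sum_{j\ge0}\phi_{2j}\gamma^{2j}\lesssim\sum_{j<k}\big(25\gamma^2q(d+q)\big)^j+m\sum_{j\ge k}(5\gamma)^{2j}.$$
The first sum is at most $k\,25^{k-1}(1+\gamma^2q(d+q))^{k-1}$. The second is at most $2(5\gamma)^{2k}$, because $5\gamma\le1/2$. ∎

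*Proof of Corollary 3.5.* The upper bound follows from Theorem 3.4, since $q(d+q)\lesssim_kd\log d$. For the lower bound, use $\tau_m\ge L\ge1$, and apply Theorem 3.1 with $r=d/2$ at order $k$ and, if $k\ge2$, at order $k-1$. ∎

### A.4 Proof of Theorem 3.3

If $\kappa=1$, then $\tau_m=L$ by homogeneity.

**Case 1: $1<\kappa\le2$.** Rescale so that the extreme relative eigenvalues are $1\pm\gamma$, where $\gamma=\frac{\kappa-1}{\kappa+1}\le\frac13$. Then $L\asymp1$ and $\gamma\asymp1-\kappa^{-1}$. Theorem 3.4 with $k=1$ gives $\tau_m\lesssim1+\gamma^2m$. Under the multiplicity assumption, the reverse inequality follows from $\tau_m\ge L$ and Theorem 3.1 with $r=m$ and $k=1$.

**Case 2: $\kappa>2$.** The upper bound is Theorem 3.2. For the lower bound, rescale so that $L=1$, and let $r=\lfloor m/2\rfloor$. Choose coordinates $u_1,\dots,u_r$ of target variance $1$, and coordinates $y,v_1,\dots,v_r$ of target variance $1/\kappa$. Define
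$$\Delta(y,u)=\mathrm{ReLU}(y+u)+\mathrm{ReLU}(y-u)-2\,\mathrm{ReLU}(y)=\max\{|u|-|y|,0\},$$
$$h_\epsilon=\sum_{i=1}^r\big(\Delta(y,\epsilon u_i)-\Delta(y,\epsilon v_i)\big).$$
The terms $\mathrm{ReLU}(y)$ cancel, so $h_\epsilon$ is a difference of two networks in $\mathcal F_m$.

Put $Y_\zeta=\sum_i(\Delta(\zeta,u_i)-\Delta(\zeta,v_i))$. For $\mu\in\{P,Q\}$, let $p_\mu$ be the density of $y$ under $\mu$. Substituting $y=\epsilon\zeta$ and using monotone convergence,
$$\epsilon^{-3}\|h_\epsilon\|_\mu^2=\int p_\mu(\epsilon\zeta)\,\mathbb E_\mu Y_\zeta^2\,d\zeta\ \longrightarrow\ p_\mu(0)\int\mathbb E_\mu Y_\zeta^2\,d\zeta\qquad(\epsilon\downarrow0).$$

Let $Z\sim\mathcal N(0,1)$. Under $P$, the summands of $Y_\zeta$ are independent and centered, so
$$\int\mathbb E_PY_\zeta^2\,d\zeta\le2r\,\mathbb E\int\Delta(\zeta,Z)^2\,d\zeta=\tfrac43r\,\mathbb E|Z|^3 .$$
Under $Q$, the monotonicity of $\Delta$ in $|u|$ gives
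$$\mathbb E_QY_\zeta\ge r\,\mathbb E\big[\Delta(\zeta,Z)-\Delta(\zeta,Z/\sqrt2)\big].$$
The last expectation is a fixed positive function of $\zeta$, so $\int\mathbb E_QY_\zeta^2\,d\zeta\gtrsim r^2$. Since $p_Q(0)/p_P(0)=\sqrt\kappa$, we conclude that $\tau_m\gtrsim r\sqrt\kappa\gtrsim m\sqrt\kappa$. ∎

### A.5 Proof of Proposition 4.1

All three classes contain $0$. Let $u$ be a coordinate of target variance $L$.

**Part 1.** For $b>0$, the function $\mathrm{ReLU}(u-b)$ vanishes unless $u>b$. On that set, the ratio of the marginal densities of $u$ is at least $L^{-1/2}e^{(1-1/L)b^2/2}$. Let $b\to\infty$.

**Part 2.** Let $p_1<\dots<p_m=p$ be the first $m$ exponents with nonzero Taylor coefficient of $\sigma$ at $0$. Then $p\ge m-1$. The generalized Vandermonde matrix $(j^{p_i})_{i,j\le m}$ is invertible. So there are $a_j$ such that $\sum_ja_jj^{p_i}$ equals $0$ for $i<m$ and $1$ for $i=m$.

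The Taylor remainder of $\sigma(t)$ after degree $p$ is at most $C_{\sigma,p}|t|^{p+1}(1+|t|^K)$ in absolute value, for some $K$ and all real $t$. As $\epsilon\to0$, the networks $\epsilon^{-p}\sum_ja_j\sigma(j\epsilon u)$ thus converge in both $L^2(P)$ and $L^2(Q)$ to a nonzero multiple of $u^p$. That function has ratio $L^p\ge L^{m-1}$.

**Part 3.** Let $r=m/2$ and $s=\kappa^{1/4}$. Choose coordinates $u_i$ of target variance $L$ and $v_i$ of target variance $L/\kappa$, and put
$$f=\sum_{i=1}^r\big(\mathrm{ReLU}(u_i)-s\,\mathrm{ReLU}(v_i)\big).$$
Under $P$, this function has mean $-\mu$, where $\mu=(s-1)r/\sqrt{2\pi}$. Its squared Lipschitz constant is $V=r(1+s^2)$, and $\mu^2/(2V)=\xi$. Gaussian concentration gives, for $y\ge0$,
$$P(f>y)\le e^{-(\mu+y)^2/(2V)}\le e^{-\xi}e^{-y^2/(2V)}.$$
Hence $\|\mathrm{ReLU}(f)\|_P^2\le2Ve^{-\xi}$. Under $Q$, the mean of $f$ is $\sqrt L\,\mu/s$, so Jensen's inequality gives $\|\mathrm{ReLU}(f)\|_Q^2\ge L\mu^2/s^2$. Dividing proves the lower bound.

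For the upper bound, rescale to $L=1$ by homogeneity. A difference of two models depends only on the projection of $x$ to a subspace of dimension at most $2m$. On this subspace, the target covariance lies between $I/\kappa$ and $I$, so the density ratio is at most $\kappa^m$. ∎

## Appendix B: The ReLU Kernel and Moment Tensors

**The kernel.** Let $b_l=4^{-l}\binom{2l}{l}$. Induction shows that $(4l+1)^{-1/2}\le b_l\le(2l+1)^{-1/2}$. For $|y|<1$,
$$(1-y)^{-1/2}=\sum_{l\ge0}b_ly^l,\qquad(1-y)^{1/2}=1-\sum_{l\ge1}\frac{b_{l-1}}{2l}y^l.\tag{3}$$

If $Z,Z'$ are jointly Gaussian standard variables with correlation $\rho$, then
$$\tfrac\pi2\,\mathbb E|ZZ'|=K(\rho):=\sqrt{1-\rho^2}+\rho\arcsin\rho .$$
This classical identity is equivalent to the arc-cosine kernel formula (Cho and Saul, 2009). Since $K(0)=1$, $K'(0)=0$ and $K''(\rho)=(1-\rho^2)^{-1/2}$, we have for $|\rho|\le1$
$$K(\rho)=1+\rho^2\int_0^1\frac{1-t}{\sqrt{1-t^2\rho^2}}\,dt=\sum_{N\ge0}c_N\rho^N.\tag{4}$$
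Here $c_0=1$, $c_{2l}=\frac{b_{l-1}}{2l(2l-1)}$ for $l\ge1$, and $c_N=0$ for odd $N$. The bounds on $b_l$ give
$$\frac1{\sqrt{2N}}\le N(N-1)\,c_N\le\sqrt{\frac3{N+1}}\qquad\text{for even }N\ge2.\tag{5}$$

**Reduction to the even part.** Let $f,g\in\mathcal F_m$. Since $\mathrm{ReLU}(y)=\frac y2+\frac{|y|+|-y|}4$, we can write
$$f(x)-g(x)=v^\top x+e(x),\qquad e(x)=\sum_{j=1}^na_j|w_j^\top x| .$$
Here $n\le4m$, the $w_j$ are unit vectors, and the terms come in pairs $(a,w),(a,-w)$. The linear part and $e$ are orthogonal under every centered Gaussian, because their product is odd. The linear part has error ratio at most $L$. Hence $\tau_m$ is at most the larger of $L$ and the supremum of the error ratios of such functions $e$.

**Moment tensors.** Define
$$M_N=\sum_ja_jw_j^{\otimes N},\qquad \mathcal E(A)=\tfrac\pi2\,\mathbb E_{x\sim\mathcal N(0,A)}\,e(x)^2 .$$
The pairing gives $M_N=0$ for odd $N$. With $s_j^2=w_j^\top Aw_j$, the kernel formula yields
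$$\mathcal E(A)=\sum_{i,j}a_ia_j\,s_is_j\,K\Big(\frac{w_i^\top Aw_j}{s_is_j}\Big),\qquad\mathcal E(I)=\sum_{N\ge0}c_N\|M_N\|^2.\tag{6}$$

## Appendix C: Helper Lemma

**Lemma C.1.** *Let $a_j,w_j,M_N$ be as in Appendix B, and let $l\ge1$.*

*(a) (Vybíral) If a real $n\times n$ matrix $G\succeq0$ has diagonal vector $g$, then $gg^\top\preceq n\,G^{\odot2}$.*

*(b) For every $d\times d$ matrix $B$,*
$$\Big|\sum_ja_j(w_j^\top Bw_j)^l\Big|\le\sqrt n\,\|B\|^l\,\|M_{2l}\| .$$

*(c) For a complex matrix $U$ on $\mathbb C^d\otimes\mathbb C^d$, write $\langle U\rangle_{ij}=(w_i\otimes w_j)^\top U(w_i\otimes w_j)$. Then*
$$\Big|\sum_{i,j}a_ia_j\langle U_1\rangle_{ij}\cdots\langle U_l\rangle_{ij}\Big|\le n\,\|U_1\|\cdots\|U_l\|\,\|M_{2l}\|^2 .$$

*Proof.* For any real vectors $v_1,\dots,v_n$ and any real coefficients $a_j$, the matrix $X=\sum_ja_jv_jv_j^\top$ has rank at most $n$. Cauchy–Schwarz on its singular values gives
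$$\|X\|_*^2\le n\|X\|_F^2=n\sum_{i,j}a_ia_j(v_i^\top v_j)^2 .$$

For (a), take vectors $v_j$ with Gram matrix $G$ and an arbitrary $a\in\mathbb R^n$. Then $|a^\top g|=|\mathrm{Tr}\,X|\le\|X\|_*$.

For (b) and (c), take $v_j=w_j^{\otimes l}$, so that $\|X\|_F=\|M_{2l}\|$. The sum in (b) is $\mathrm{Tr}(B^{\otimes l}X)$, which has modulus at most $\|B\|^l\|X\|_*$. The sum in (c) is $\mathrm{Tr}(\widetilde U(X\otimes X))$, where $\widetilde U$ is $U_1\otimes\dots\otimes U_l$ conjugated by a permutation of the tensor factors. Its modulus is at most $\|U_1\|\cdots\|U_l\|\,\|X\|_*^2$. ∎
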